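# The Equilibrium Genetic Algorithm on Functions with Many Separated Peaks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Juels gave a bound of $O(n^{3+\epsilon})$ evaluations, holding with constant probability, for the stochastic equilibrium genetic algorithm (EGA) on the two-peak function $MAX_{0s1s}$. We prove that, with a suitable sample size and any initial point bounded away from the boundary, $O(n\log n)$ evaluations suffice with high probability. No sample size gives a better order. The upper bound holds for every function that measures closeness to the nearest of at most $n^c$ peaks with pairwise distances at least $n^{1-c}$, where $c>0$ is a small absolute constant. The main step is to show that, in a Gaussian approximation, tournament selection expands volume for as long as no peak dominates. Some polynomial limit on the number of peaks is necessary: for about $n^{60}$ random peaks, the $O(n\log n)$ bound fails.

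**Key words:** genetic algorithm, estimation-of-distribution algorithm, running time, symmetry breaking, Ehrhard's inequality

## 1 Introduction

A population with independent bits cannot concentrate on two distant optima at once. To find either one it must break the tie between them, and it must do so before sampling noise destroys bits that it will need. This paper asks how quickly selection breaks such ties.

Our starting point is the *equilibrium genetic algorithm* (EGA) of Juels [13]. Its stochastic form samples bitstrings from a product distribution, holds binary tournaments, and adopts the bit frequencies of the winners. In current terms it is the univariate marginal distribution algorithm (UMDA) [16] with tournament selection and no borders on the frequencies. The main theorem of [13] concerns $MAX_{0s1s}$, now usually called TwoMax, which returns the larger of the number of zeroes and the number of ones. It states that the EGA, started at a random point of $[\frac12-\epsilon,\frac12+\epsilon]^n$, finds an optimum in $O(n^{3+\epsilon})$ evaluations with probability $\Omega(1)$.

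Much sharper results have since been proved for the linear function OneMax. Sudholt and Witt [19] showed that the best running time of the compact genetic algorithm is $\Theta(n\log n)$. For the UMDA with truncation selection, Witt [20] and Dang, Lehre and Nguyen [4] proved $O(n\log n)$ bounds, and Krejca and Witt [14] proved a matching lower bound. Witt also identified $\sqrt n\log n$ as the order of population size needed without borders. Among multimodal problems, Doerr [6], improving on Hasenöhrl and Sutton [11], obtained $O(n\log n)$ for the compact genetic algorithm on jump functions with a small logarithmic gap.

On all of these functions, selection points towards the optimum from the first iteration. The difficulty caused by symmetry was studied experimentally by Pelikan and Goldberg [18], and TwoMax is well understood for mutation-based algorithms [8]. We know of no later running-time bound for the EGA on TwoMax, and of none for an algorithm of this family on arbitrary sets of separated peaks.

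For a set of *peaks* $A=\{b^1,\dots,b^k\}\subseteq\{0,1\}^n$, let
$$f_j(v)=n-\mathrm{dist}(v,b^j),\qquad f_A(v)=\max_j f_j(v),$$
where dist is Hamming distance. These are the nearest-peak functions of De Jong, Potter and Spears [5]; see also [12]. The choice $A=\{\vec0,\vec1\}$ gives $MAX_{0s1s}$. Fix $0<\beta\le\frac12$. We prove three results.

1. Suppose that there are at most $n^c$ peaks, at pairwise distance at least $n^{1-c}$, where $c>0$ is a small absolute constant. From every initial point in $[\beta,1-\beta]^n$, the EGA with a suitable sample size finds an optimum in $O(n\log n)$ evaluations. The failure probability is $n^{-\gamma}$ for any prescribed constant $\gamma$ (Theorem 7).
2. For a bounded number of peaks and the same initial points, every sample size requires $\Omega(n\log n)$ evaluations (Theorem 12). The best running time on $MAX_{0s1s}$ is therefore $\Theta(n\log n)$.
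3. For about $\lambda$ random peaks, where $n^{60}\le\lambda\le e^{\epsilon n}$ and $\epsilon$ is a small constant, the EGA started at the center needs $\lambda^{1/5}$ evaluations with probability $1-o(1)$ (Theorem 13).

The proof in [13] relies on the random initial point to favor one optimum. Our upper bound needs no such help, and applies at the exact center of the cube. It also assumes no symmetry or randomness in the arrangement of the peaks, so it must rule out stable compromises between peaks and cycles among them. We do this by a volume argument.

Section 2 studies selection in an infinite Gaussian population and proves the volume inequality. Section 3 compares the stochastic EGA with that model. Section 4 proves the upper bound, Section 5 proves the two lower bounds, and Section 6 lists open problems.

## 2 Infinite populations and the Gaussian EGA

### 2.1 Selection in a Gaussian population

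Let $H$ be a Euclidean space of dimension $d$, and let $a_1,\dots,a_k$ be distinct unit vectors in $H$. Consider affine functions $\ell_j(z)=\ell_j(0)+\langle a_j,z\rangle$ and the fitness $F=\max_j\ell_j$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the operator norm.

Take independent standard normal vectors $Z,Z'$, and let $x+W$ be the fitter of $x+Z$ and $x+Z'$. Put
$$h(x)=\mathbb E W,\qquad \Sigma(x)=\mathrm{Cov}(W),\qquad T(x)=x+h(x).$$
We call the map $T$ the *Gaussian EGA*. Let $G(t)=G(x,t)=\Pr[F(x+Z)\le t]$, and let $g$ be its density in $t$. Relative to the law of $Z$, the vector $W$ has density $\Gamma(z)=2G(F(x+z))\le2$.

**Claim 1** *The following hold for every $x$.*

*(a) The density $g$ is at most $k$ and has total variation at most $2k$.*

*(b) We have $h=\sum_j\alpha_ja_j$ with $\alpha_j\ge0$ and $\sum_j\alpha_j\le2k$. Also $|h|\le1$ and $I/12\preceq\Sigma\preceq2I$. Both $h$ and $\Sigma$ are smooth, and Lipschitz with an absolute constant.*

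*(c) The Jacobian $T'(x)$ has symmetric part $\mathbb E[WW^T]$. The map $T$ is a diffeomorphism of $H$ with a 12-Lipschitz inverse.*

**Proof.** (a) As in [2], write
$$g(t)=\sum_j\phi(t-\ell_j(x))\Pr[\ell_l(x+Z)\le t\text{ for all }l\ne j\mid \ell_j(x+Z)=t].$$
Each conditional probability is nondecreasing in $t$, because $\langle a_j,a_l\rangle<1$. Both bounds follow.

(b) Gaussian integration by parts gives $h=\mathbb E\nabla\Gamma(Z)=2\mathbb E[g(F(x+Z))a_{j^*}]$, where $j^*$ is the maximizing index. For a unit vector $v$ we have $\langle v,h\rangle=\mathbb E[\langle v,Z\rangle(\Gamma(Z)-1)]\le1$. The variable $\langle v,W\rangle$ has density at most $2\phi<1$, so its variance lies in $[1/12,2]$. Finally, the winner is a fixed function of the two contestants. We may therefore differentiate its moments through their Gaussian density. In direction $v$ this inserts the factor $\langle v,Z+Z'\rangle$, which gives absolute bounds on the derivatives of $h$ and $\Sigma$.

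(c) Let $x+L$ be the loser. The same differentiation gives $T'=\mathbb E[W(W+L)^T]$, and $WL^T+LW^T=ZZ'^T+Z'Z^T$ has mean zero. Hence $\langle T(x)-T(x'),x-x'\rangle\ge|x-x'|^2/12$, which implies the last assertion. $\square$

We measure how far the $j$th function is from dominating by
$$\rho_j(x)=\mathbb EF(x+Z)-\ell_j(x)\ge0,\qquad \rho(x)=\min_j\rho_j(x).$$
The function $\rho$ is 2-Lipschitz. Each $\rho_j$ depends only on the leads $\ell_j(x)-\ell_l(x)$ and is nonincreasing in each of them.

### 2.2 Selection expands volume

We use the following classical result [7].

**Theorem (Ehrhard)** *For nonempty convex sets $B,B'$ and $0<s<1$,*
$$\Phi^{-1}(\Pr[Z\in sB+(1-s)B'])\ge s\,\Phi^{-1}(\Pr[Z\in B])+(1-s)\,\Phi^{-1}(\Pr[Z\in B']).$$

**Lemma 2** *There is an absolute constant $c_0>0$ such that $\det T'(x)\ge1+c_0\min\{1,\rho(x)\}^4$ for all $x$.*

**Proof.** Let $M=\mathbb E[WW^T]-I$. Adding a skew-symmetric matrix to a positive definite matrix cannot decrease its determinant. By Claim 1(c), it suffices to bound $\det(I+M)$.

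We may assume that the $a_j$ are linearly independent. Otherwise, replace them by $(a_j+\eta e_j)/\sqrt{1+\eta^2}$ in $H\oplus\mathbb R^k$ and let $\eta\to0$. Tournaments are tied with probability zero, so by dominated convergence the matrices tend to $M\oplus0$, and the values of $\rho$ converge too.

The joint distribution function $J$ of the variables $\langle a_j,Z\rangle$ is now smooth, and
$$G(x,t)=J(t-\ell_1(x),\dots,t-\ell_k(x))\in(0,1).$$
Put $\psi=\Phi^{-1}(G)$, $q=\phi(\psi)$, $\ell^*=\max_j\ell_j(x)$, and $w=t-\ell^*-\psi$. Subscripts $t$ and $v$ denote derivatives, and $\nabla$ and $\Delta$ act on $x$. We record four facts.

- The function $\psi$ is jointly concave in $(x,t)$, by Ehrhard's theorem and the convexity of $F$.
- We have $|\nabla\psi|\le1$. Indeed $\nabla G=\mathbb E[Z;F(x+Z)\le t]$, and half-spaces maximize a Gaussian first moment among sets of given measure.
- We have $w\ge0$, since $G\le\Phi(t-\ell^*)$.
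- We have $\psi_t\ge1$. Indeed $1-G\le k(1-\Phi(t-\ell^*))$, so the concave function $\psi$ has asymptotic slope 1 as $t\to\infty$.

In particular $g=q\psi_t\ge q$. Also
$$\mathbb E[ZZ^T-I;F(x+Z)\le t]=\nabla^2G=q(\nabla^2\psi-\psi\nabla\psi\nabla\psi^T).$$
Since $\Gamma(z)=2\int g(t)\mathbf 1[t<F(x+z)]\,dt$, we obtain
$$M=-2\int g\,\nabla^2G\,dt. \tag{1}$$
The matrix $M$ may have negative eigenvalues. We shall show that its trace $\tau$ outweighs their effect.

*Step 1: the trace.* Let $\Lambda=-\Delta G$. When $\psi\le0$,
$$\Lambda=q(-\Delta\psi+\psi|\nabla\psi|^2)\ge q\psi.$$
Next, differentiate the identity $\Pr[F(x+sZ)\le t]=J(((t-\ell_j(x))/s)_j)$ at $s=1$. This gives $\Lambda=\sum_j(t-\ell_j(x))\partial_jJ\ge(t-\ell^*)g$. So $\Lambda\ge q(\psi+w)$ when $\psi\ge0$. Since $\int gq\psi\,dt=\int\psi\phi(\psi)^2d\psi=0$, eqn. 1 yields
$$\tau=2\int g(\Lambda-q\psi)\,dt\ \ge\ 2\int_0^\infty w\,\phi(\psi)^2\,d\psi. \tag{2}$$
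The first integrand is everywhere nonnegative. In the second we regard $w$ as a function of $\psi$.

*Step 2: the slope of $\psi$.* We have
$$g_t+\Lambda=G_{tt}-\Delta G=\sum_{j,l}(1-\langle a_j,a_l\rangle)\,\partial_j\partial_lJ\ge0.$$
Here the diagonal terms vanish because the $a_j$ are unit vectors, and the mixed derivatives of a distribution function are nonnegative. Therefore
$$(g^2-q^2)_t=2gg_t+2gq\psi\ge-2g(\Lambda-q\psi).$$
Integrating from $t$ to $\infty$ gives $g^2-q^2\le\tau$. Thus $g-q\le\sqrt\tau$, that is,
$$0\le\psi_t-1\le\sqrt\tau/q. \tag{3}$$

*Step 3: the negative eigenvalues.* Let $\nu$ be the sum of the absolute values of the negative eigenvalues of $M$. If $M\succeq-N$ with $N\succeq0$, then $\nu\le\mathrm{tr}\,N$. For any direction $v$, eqn. 1 reads
$$v^TMv=-2\int q^2\psi_t\psi_{vv}\,dt+2\int q^2\psi\psi_t\psi_v^2\,dt. \tag{4}$$
The first term is nonnegative, so $\nu\le2\int_{-\infty}^0|\psi|\phi(\psi)^2d\psi=1/(2\pi)$.

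For a second bound, integrate the last term of eqn. 4 by parts, using $(q^2)_t=-2q^2\psi\psi_t$. Then apply concavity in the form $\psi_{vv}+2\theta\psi_{vt}+\theta^2\psi_{tt}\le0$, with $\theta=-\psi_v/(2\psi_t)$. This gives
$$v^TMv=-2\int q^2(\psi_t\psi_{vv}-\psi_v\psi_{vt})\,dt\ \ge\ \frac12\int q^2\psi_v^2\,\frac{\psi_{tt}}{\psi_t}\,dt.$$
Using $|\nabla\psi|\le1$, another integration by parts, and eqn. 3, we get
$$\nu\le-\frac12\int q^2(\ln\psi_t)_t\,dt=\frac12\int\ln\psi_t\;d(q^2)\le\frac12\int_{\psi<0}\frac{\sqrt\tau}{q}\,d(q^2)=\sqrt{\frac{\tau}{2\pi}}.$$
The boundary terms vanish, because $q^2\psi_v^2\le q^2$ and $0\le q^2\ln\psi_t\le qg$.

The positive eigenvalues of $M$ sum to $\tau+\nu$. The two bounds on $\nu$ now give
$$\det(I+M)\ge(1+\tau+\nu)(1-\nu)=1+\tau-\nu\tau-\nu^2\ge1+\tau/2.$$

*Step 4: comparison with $\rho$.* As a function of $\psi$, $w$ has derivative $w'=1/\psi_t-1$. By eqn. 3,
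$$0\le-w'\le\min\{1,\sqrt\tau/q\}\le\tau^{1/4}/\sqrt q.$$
Since $w$ is nonincreasing, eqn. 2 gives $w(1)=O(\tau)$. The variable $\psi(x,F(x+Z))$ is standard normal, so
$$\rho=\int w\phi\,d\psi\le w(1)+\int_{-\infty}^1(-w')\Phi\,d\psi\le O(\tau)+\tau^{1/4}\int_{-\infty}^1\frac{\Phi}{\sqrt\phi}\,d\psi=O(\tau+\tau^{1/4}).$$
Hence $\tau=\Omega(\min\{1,\rho\}^4)$, and Step 3 completes the proof. $\square$

### 2.3 Selection when one peak dominates

**Lemma 3** *For all $j$ and $x$, $\ |h(x)-a_j/\sqrt\pi|\le3\rho_j(x)^{1/4}$.*

**Proof.** A tournament decided by $\ell_j$ alone has mean displacement $a_j/\sqrt\pi$. Let $R$ and $R'$ be the values of $F-\ell_j$ at the two contestants. They are nonnegative and have mean $\rho_j$. The functions $F$ and $\ell_j$ choose different winners only if $|\langle a_j,Z-Z'\rangle|\le R+R'$. Comparing each side with $\sqrt{\rho_j}$ and using Markov's inequality, we see that this has probability at most $3\sqrt{\rho_j}$. By Cauchy–Schwarz, the two mean displacements differ by at most $(6\sqrt{\rho_j})^{1/2}$ in every unit direction. $\square$

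## 3 The stochastic EGA

### 3.1 Description and coordinates

The algorithm has an even sample size $S=2\mu$ and maintains an *equilibrium point* $y\in[0,1]^n$. A sample from $y$ has independent bits, with bit $i$ equal to 1 with probability $y_i$. One iteration is as follows.

1. Draw $\mu$ independent pairs of samples from $y$.
2. Keep the fitter member of each pair, breaking ties by a fair coin.
3. Let the new point $y'$ be the average of the $\mu$ winners.

This is equivalent to the description in [13], where $S$ samples are paired at random. We write $y^t$ for the point after $t$ iterations and put $V(y)=\sum_iy_i(1-y_i)$. We often use the fact that a winner has density at most 2 relative to a sample.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $\exp(-n^{\Omega(1)})$. Such a quantity is called *negligible*. Implicit constants may depend on $\beta$, and $n$ is always sufficiently large.

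In this section and the next, we put $K=\lceil n^c\rceil$ and assume
$$1\le k\le K,\qquad \mathrm{dist}(b^j,b^l)\ge n/K\ \ (j\ne l),\qquad y^0\in[\beta,1-\beta]^n,\qquad \sqrt n\le\mu\le n^{3/4}.$$
The notation $\tilde O(\cdot)$ hides a power of $K$ whose exponent is absolute and independent of $c$. Only finitely many such powers occur. We choose $c$ last, so small that each of them is at most $n^{1/100}$.

Let $\sigma_i^2=y_i^0(1-y_i^0)$ and $V_0=V(y^0)$. For $u\in\mathbb R^n$, define
$$\hat u_i=\frac{u_i-y_i^0}{\sigma_i},\qquad a_{j,i}=\frac{(2b_i^j-1)\sigma_i}{\sqrt{V_0}}.$$
Extend $f_j$ affinely to $\mathbb R^n$, and put $\ell_j(z)=f_j(y^0)/\sqrt{V_0}+\langle a_j,z\rangle$. Then $f_j(u)=\sqrt{V_0}\,\ell_j(\hat u)$. The $a_j$ are unit vectors with entries $O(n^{-1/2})$, and
$$|a_j-a_l|\ge\sqrt{8\beta/K}\ge1/K\qquad(j\ne l). \tag{5}$$
Let $H$ be their span, so that $d\le K$, and let $\Pi$ be the orthogonal projection onto $H$. We follow the point $x=\Pi\hat y$ and use the notation of Section 2. The functions $F$ and $\Gamma$ are defined on all of $\mathbb R^n$ and depend only on the projection.

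### 3.2 How closely does the stochastic EGA follow the Gaussian EGA?

For a sample $X$ from $y$, put $\xi=\hat X-\hat y$. Its coordinates are independent, centered and $O(1)$. Its covariance is the diagonal matrix $D$ with
$$D_{ii}=1+\kappa_i\hat y_i-\hat y_i^2,\qquad \kappa_i=(1-2y_i^0)/\sigma_i.$$
Fix an orthonormal basis $e_1,\dots,e_d$ of $H$. The vectors $u^{r,j}=(\kappa_ie_{r,i}a_{j,i})_i$ have norm $O(n^{-1/2})$. Call $y$ *regular* if
$$\max_i|\hat y_i|\le K^{26}n^{-1/4}\quad\text{and}\quad\max_{r,j}|\langle u^{r,j},\hat y\rangle|\le K^{26}n^{-1/2}.$$
Since $\langle e_r,(D-I)a_j\rangle=\langle u^{r,j},\hat y\rangle-\sum_ie_{r,i}a_{j,i}\hat y_i^2$, every regular point satisfies
$$\|D-I\|=\tilde O(n^{-1/4}),\qquad|\Pi(D-I)a_j|=\tilde O(n^{-1/2}). \tag{6}$$

We need a normal approximation that allows degenerate covariances. The following is due to Zaitsev [21], in the form stated in [1, eqn. 1.1].

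**Theorem (Zaitsev)** *There are absolute constants $C_1,C_2>0$ with the following property. Let $Y$ be a sum of independent centered vectors in $\mathbb R^m$, each of norm at most $B$. For every $\delta>0$, $Y$ can be coupled with a centered normal vector $Y'$ of the same covariance so that*
$$\Pr[|Y-Y'|>\delta]\le C_1m^2\exp\big(-C_2\delta/(m^2B)\big).$$

For $m\le K+1$, this gives an error of $\tilde O(B)$ w.o.p.

Let $\omega$ be the vector $\xi$ of a tournament winner. We must estimate its mean to a precision finer than the sampling noise $\mu^{-1/2}$. A rougher estimate is enough for its covariance.

**Lemma 4** *If $y$ is regular, then*
$$|\mathbb E\Pi\omega-h(x)|=\tilde O(n^{-1/2}),\qquad \max_i|\mathbb E\omega_i|=\tilde O(n^{-1/2}),\qquad\|\mathrm{Cov}(\Pi\omega)-\Sigma(x)\|=\tilde O(n^{-1/4}).$$

**Proof.** Let $Z$ be standard normal in $\mathbb R^n$, and let $D_H$ be the restriction of $\Pi D$ to $H$. Zaitsev's theorem couples $(\langle a_j,\xi\rangle)_j$ with $(\langle D_H^{1/2}a_j,Z\rangle)_j$ to within $\tilde O(n^{-1/2})$. By eqn. 6, $|(D_H^{1/2}-I)a_j|\le|(D_H-I)a_j|=\tilde O(n^{-1/2})$. Thus, for some $\eta=\tilde O(n^{-1/2})$ with $\eta\ge Kn^{-1/2}$,
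$$\max_j|\langle a_j,\xi\rangle-\langle a_j,Z\rangle|\le\eta\quad\text{w.o.p.} \tag{7}$$

Relative to $\xi$, the vector $\omega$ has density $2\hat G(F(x+\xi))$, where
$$\hat G(t)=\Pr[F(x+\xi)<t]+\tfrac12\Pr[F(x+\xi)=t].$$
By eqn. 7 and Claim 1(a), $\sup|\hat G-G|=\tilde O(n^{-1/2})$. Replacing this density by $\Gamma(\xi)$ therefore changes $\mathbb E\langle v,\omega\rangle$ and $\mathbb E\langle v,\omega\rangle^2$ by $\tilde O(n^{-1/2})$, uniformly over unit vectors $v\in\mathbb R^n$.

*The mean.* Form $\xi^{(i)}$ from $\xi$ by replacing coordinate $i$ with an independent uniform variable between its two possible values. The fundamental theorem of calculus gives the zero-bias identity [10]
$$\mathbb E[\xi_i\Gamma(\xi)]=D_{ii}\,\mathbb E\,\partial_i\Gamma(\xi^{(i)}),\qquad\text{where }\partial_i\Gamma(z)=2g(F(x+z))\,a_{j^*,i}.$$
Eqn. 7 holds for $\xi^{(i)}$ with error $2\eta$. When it does, the maximizing indices at $x+\xi^{(i)}$ and $x+Z$ agree, unless two of the values $\ell_j(x+Z)$ are within $4\eta$ of each other. By eqn. 5, that has probability $\tilde O(n^{-1/2})$. Moreover, up to a negligible term,
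$$\mathbb E|g(F(x+\xi^{(i)}))-g(F(x+Z))|\le\int g(t)\sup_{|s-t|\le2\eta}|g(s)-g(t)|\,dt\le k\cdot4\eta\cdot2k,$$
by Claim 1(a). Since $a_{j,i}=O(n^{-1/2})$ and $\mathbb E\partial_i\Gamma(Z)=h_i$, we obtain $\mathbb E[\xi_i\Gamma(\xi)]=D_{ii}h_i+\tilde O(1/n)$. Hence $|\mathbb E\omega-Dh|=\tilde O(n^{-1/2})$. The first two assertions now follow from $h=\sum_j\alpha_ja_j$ and eqn. 6.

*The covariance.* Fix a unit vector $v\in H$. The set $B=\{i:|v_i|>n^{-1/4}\}$ has at most $\sqrt n$ elements. Let $\xi^\circ$ be $\xi$ with the coordinates in $B$ set to zero. Each $\langle a_j,\xi-\xi^\circ\rangle$ has standard deviation $O(n^{-1/4})$, and $\Gamma$ is $2k$-Lipschitz in the seminorm $\max_j|\langle a_j,\cdot\rangle|$. By Cauchy–Schwarz and independence,
$$\mathbb E[\langle v,\xi\rangle^2\Gamma(\xi)]=\mathbb E\Big[\Big(\sum_{i\in B}v_i^2D_{ii}+\langle v,\xi^\circ\rangle^2\Big)\Gamma(\xi^\circ)\Big]+\tilde O(n^{-1/4}).$$
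The same formula holds with $Z$ and $I$ in place of $\xi$ and $D$.

The inner products of $\xi^\circ$ with $v,a_1,\dots,a_k$ form a sum of independent vectors of norm $\tilde O(n^{-1/4})$. Zaitsev's theorem couples them with those of $D^{1/2}Z^\circ$, and so by eqn. 6 with those of $Z^\circ$, to within $\tilde O(n^{-1/4})$ w.o.p. All these inner products have bounded fourth moments. The two right-hand sides therefore differ by $\tilde O(n^{-1/4})$. Together with the estimate of the mean, this proves the third assertion. $\square$

Let $Q(x,\cdot)$ denote the normal density on $H$ with mean $T(x)$ and covariance $\Sigma(x)/\mu$.

**Lemma 5** *Suppose that $y$ is regular. The next point $x'=\Pi\hat y'$ can be coupled with $x''\sim Q(x,\cdot)$ so that $\mathbb E|x'-x''|=\tilde O(n^{-1/8}\mu^{-1/2})$. Moreover, $|x'-T(x)|=\tilde O(n^{-1/4})$ w.o.p.*

**Proof.** The step $x'-x$ is the average of $\mu$ independent copies of $\Pi\omega$. By Hoeffding's inequality in each direction $e_r$, we have $|\Pi\omega|\le K$ w.o.p. Truncating at this norm changes the step and its first two moments negligibly.

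Zaitsev's theorem couples the truncated average with a normal vector of the same mean and covariance, with error $\tilde O(1/\mu)$. This holds w.o.p., and also in expectation by Cauchy–Schwarz. By Lemma 4, correcting the mean costs $\tilde O(n^{-1/2})$. Correcting the covariance costs $\tilde O(n^{-1/8}\mu^{-1/2})$, since $\|P^{1/2}-P'^{1/2}\|\le\|P-P'\|^{1/2}$ for positive semidefinite matrices. As $\sqrt n\le\mu\le n^{3/4}$, the first assertion follows. The second follows from the same coupling and normal tail bounds. $\square$

**Lemma 6** *W.o.p., $y^t$ is regular for all $t\le K^{25}$.*

**Proof.** We have $\hat y^0=0$. Consider one iteration from a regular point. By Lemma 4 and Hoeffding's inequality, w.o.p. each $\hat y_i$ moves by at most $Kn^{-1/4}$. W.o.p. every sample also has $|\langle u^{r,j},\xi\rangle|\le Kn^{-1/2}$ for all $r,j$, so $\langle u^{r,j},\hat y\rangle$ moves by at most that amount. Induction completes the proof. $\square$

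## 4 The nearest-peak problem

### 4.1 Sketch of proof

Consider the Markov chain with transition density $Q$. After one step, its density is at most $e^{O(K\log n)}$. While $\rho$ is not small, Lemma 2 forces the maximum density to fall geometrically. The chain moves at bounded speed, so the region it can reach also has volume $e^{O(K\log n)}$. It must therefore come to a point with small $\rho$ within $K^{O(1)}$ steps. Volume expansion has been used in a related way by Cheung and Piliouras [3], for learning in zero-sum games.

Lemma 5 transfers this conclusion to the stochastic EGA. By Lemma 3, one peak then gains a large lead over all the others. From there on, the algorithm behaves as it would on a linear function. This yields our main result.

**Theorem 7** *There is an absolute constant $c>0$ with the following property. For every $0<\beta\le\frac12$ and $\gamma>0$ there is a constant $C$ such that the following holds for all sufficiently large $n$. Let $A$ be a nonempty set of at most $n^c$ peaks at pairwise distance at least $n^{1-c}$. Let $y^0\in[\beta,1-\beta]^n$, and let $S$ be even with $C\sqrt n\ln n\le S\le n^{3/4}$. Then, with probability at least $1-n^{-\gamma}$, the stochastic EGA samples an optimum of $f_A$ within $C\sqrt n$ iterations.*

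*In particular, the smallest such $S$ gives $O(n\log n)$ evaluations on all these functions, including $MAX_{0s1s}$.*

### 4.2 Proof of theorem: the Gaussian EGA

Define the cutoff $\chi(x)=\min\{1,\max\{0,K^5\rho(x)-1\}\}$. It is 0 when $\rho\le K^{-5}$ and 1 when $\rho\ge2K^{-5}$. Put
$$U_0=\chi,\qquad U_{s+1}(x)=\chi(x)\int Q(x,z)U_s(z)\,dz.$$
Thus $U_s(x)=\mathbb E\prod_{r=0}^s\chi(x_r)$, where $x_0=x,x_1,\dots$ is the chain with transition density $Q$.

**Lemma 8** *The functions $U_s$ are $O(\sqrt\mu)$-Lipschitz, uniformly in $s$. For $s=K^{23}$, we have $U_s\le1/4$ everywhere.*

**Proof.** By Claim 1(b), the Kullback–Leibler divergence between $Q(x,\cdot)$ and $Q(x',\cdot)$ is $O((\mu+d)|x-x'|^2)$. By Pinsker's inequality, their total variation distance is $O(\sqrt\mu\,|x-x'|)$. Since $0\le U_s\le1$ and $\chi$ is $2K^5$-Lipschitz, the first assertion follows.

We next show that, for every $z$,
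$$\int\chi(x)Q(x,z)\,dx\le1-K^{-21}. \tag{8}$$
Substitute $p=\sqrt\mu(z-T(x))$, and write $\Sigma_p$ for the corresponding $\Sigma(x)$. Let $\phi_\Sigma$ be the centered normal density with covariance $\Sigma$. By Lemma 2, the integral is at most
$$(1+c_0K^{-20})^{-1}\int\phi_{\Sigma_p}(p)\,dp.$$
Claim 1 gives $\|\Sigma_p-\Sigma_0\|=O(|p|/\sqrt\mu)$ and $I/12\preceq\Sigma_p\preceq2I$. On $|p|\le K$, it follows that $\phi_{\Sigma_p}(p)\le(1+\tilde O(\mu^{-1/2}))\phi_{\Sigma_0}(p)$. The region $|p|>K$ contributes at most $e^{O(d)-K^2/8}$. This proves eqn. 8.

The density of $x_1$ is at most $(2\mu)^{d/2}$. By eqn. 8, the law of $x_s$, weighted by $\prod_{r<s}\chi(x_r)$, has density at most $(2\mu)^{d/2}(1-K^{-21})^{s-1}$. Take $s=K^{23}$. Since $|h|\le1$, w.o.p. $|x_s-x_0|\le2s$. Up to a negligible term, then,
$$U_s(x)\le(4s)^d(2\mu)^{d/2}(1-K^{-21})^{s-1}=\exp(O(K\log n)-K^2).\qquad\square$$

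### 4.3 Proof of theorem: the stochastic EGA

**Lemma 9** *W.o.p. there are $t\le K^{25}$ and $j$ such that $y^t$ is regular and $f_j(y^t)-f_l(y^t)\ge K\sqrt n$ for all $l\ne j$.*

**Proof.** Call $y$ *undecided* if it is regular and $\rho(x)\ge2K^{-5}$. Let $P_s(y)$ be the probability that $y$ and the next $s$ points of the stochastic EGA are all undecided. Lemmas 5 and 8 show that, for undecided $y$,
$$\mathbb EU_s(x')\le U_{s+1}(x)+\tilde O(n^{-1/8}).$$
By induction, $P_s(y)\le U_s(x)+s\cdot\tilde O(n^{-1/8})$ for all $y$. For $s=K^{23}$ this is at most $1/2$. By the Markov property, the points $y^0,\dots,y^{K^{24}}$ are all undecided with probability at most $2^{-K}$. With Lemma 6, it follows that w.o.p. some $j$ has $\rho_j<2K^{-5}$ at some time $t\le K^{24}$.

At such a point, Lemma 3 and eqn. 5 give, for every $l\ne j$,
$$\langle a_j-a_l,h\rangle\ge\frac{|a_j-a_l|^2}{2\sqrt\pi}-O(K^{-5/4})|a_j-a_l|\ge\frac1{4K^2}.$$
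By Lemma 5, w.o.p. the next iteration increases every lead $\ell_j(x)-\ell_l(x)$ by at least $1/(5K^2)$. So $\rho_j$ does not increase, and the argument repeats. Each lead starts at no less than $-\rho_j\ge-1$, because $\mathbb EF(x+Z)\ge\ell_l(x)$. After $K^4$ more iterations, each is at least $K^2/5-1$. Multiplying by $\sqrt{V_0}=\Omega(\sqrt n)$ proves the lemma. $\square$

The remaining phase follows the plan used for OneMax in [19, 20]: no frequency falls far, and the expected number of wrong bits decreases in proportion to its square root. We must also check that the lead is kept.

**Lemma 10** *Suppose that $y\in[\beta/2,1-\beta/2]^n$ and $f_j(y)-f_l(y)\ge K\sqrt n$ for all $l\ne j$. Started at $y$, the stochastic EGA samples $b^j$ within $O(\sqrt n)$ iterations, except with probability $n\exp(-\beta\mu/(48\sqrt n))$ plus a negligible term.*

**Proof.** After complementing coordinates, we may assume $b^j=\vec1$. We first analyze the run on the linear function $f_j$.

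A winner has a 1 in position $i$ with probability $p_i=y_i+s_iy_i(1-y_i)$. Here $s_i=\Pr[N-N'\in\{0,1\}]$, where $N$ and $N'$ count the ones outside position $i$ in two independent samples. By Chebyshev's inequality, $N$ puts mass at least $3/4$ on at most $4\sqrt V+1$ integers, where $V=V(y)$. By Cauchy–Schwarz,
$$s_i\ge\Pr[N=N']\ge\frac1{8\sqrt V+2}\ge\frac1{6\sqrt n}. \tag{9}$$

The variable $\mu y_i'$ is binomial with parameters $\mu$ and $p_i$, and $p_i(1-p_i)\le2y_i(1-y_i)$. For $\theta=\mu/(12\sqrt n)$ we get
$$\mathbb Ee^{-\theta y_i'}\le\exp\big(-\theta p_i+2\theta^2y_i(1-y_i)/\mu\big)\le e^{-\theta y_i}.$$
By the maximal inequality for nonnegative supermartingales, the probability that some $y_i$ ever falls below $\beta/4$ is at most $ne^{-\theta\beta/4}$.

Let $R=\sum_i(1-y_i)$. While all $y_i\ge\beta/4$, we have $\beta R/4\le V\le R$. If also $R\ge1/2$, eqn. 9 gives $\mathbb ER'\le R-\beta\sqrt R/44$. The number $N_0$ of zeroes in a sample satisfies $\mathbb E\exp(|N_0-R|/(2\sqrt R))\le2e^{1/4}$, and the bound for a winner is at most twice as large. Bernstein's inequality for the average of $\mu$ winners gives $R'\le R-\beta\sqrt R/88$, with probability $1-e^{-\Omega(\mu)}$. So $\sqrt R$ falls by a constant in each iteration, and $R<1/2$ after $O(\sqrt n)$ iterations. Each sample is then $\vec1$ with probability at least $1/2$, so w.o.p. the next iteration samples it.

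It remains to compare this run with the run on $f_A$. The lead
$$f_j(y)-f_l(y)=\sum_{i:\,b_i^l=0}(2y_i-1)$$
has nonnegative drift. Its martingale increment is an average of $\mu$ independent centered variables, each sub-Gaussian with variance parameter $O(n)$. Over $O(\sqrt n)$ iterations, the total variance parameter is $O(n^{3/2}/\mu)=O(n)$. So w.o.p. every lead stays above $K\sqrt n/2$. By Hoeffding's inequality, w.o.p. every sample $X$ then has $f_A(X)=f_j(X)$. On this event, the two runs coincide when they use the same random choices. $\square$

**Proof of Theorem 7.** A regular point lies in $[\beta/2,1-\beta/2]^n$. Apply Lemma 10 at the first time when the conclusion of Lemma 9 holds. The total number of iterations is $K^{25}+O(\sqrt n)=O(\sqrt n)$. The failure probability is at most $n^{1-\beta C/96}$ plus a negligible term, which is below $n^{-\gamma}$ for large $C$. $\square$

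## 5 Lower bounds

### 5.1 Losing a bit

A frequency that reaches 0 or 1 never changes again. We bound the chance of this from below by tracing ancestors, as in the ancestral selection graph of Krone and Neuhauser [15]. In this section $\mu\ge1$ is arbitrary.

**Lemma 11** *Let $0\le s\le1$ and $z^0=1-\beta$. Given $z^r$, let $\mu z^{r+1}$ be binomial with parameters $\mu$ and $z^r+sz^r(1-z^r)$. Then for $t\ge1$,*
$$\Pr[z^t=0]\ge\beta^{O(1+s\mu+\mu/t)}.$$

**Proof.** Realize the chain with $\mu$ individuals per generation. Each individual picks two parents with probability $s$ and one otherwise, uniformly and with replacement. It has value 0 exactly when all its parents do. The parents of generation 1 are fresh independent bits, equal to 0 with probability $\beta$.

Let $N_r$ be the number of ancestors of generation $t$ in generation $t-r$, and let $m_r=\mathbb EN_r$. Among $P\le2\mu$ picks, the expected number of distinct parents is $\mu(1-(1-1/\mu)^P)\le P-P(P-1)/(6\mu)$. Since $P\ge N_r$, Jensen's inequality gives
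$$m_{r+1}\le(1+s)m_r-m_r(m_r-1)/(6\mu).$$
Put $m^*=2+24s\mu$. If $m_r\ge m^*$, then $1/m_{r+1}\ge1/m_r+1/(24\mu)$. Otherwise $m_{r+1}\le2m^*$. As $m_0=\mu$, we get $m_{t-1}\le\max\{2m^*,24\mu/t\}$. Finally, $\Pr[z^t=0]\ge\mathbb E\beta^{2N_{t-1}}\ge\beta^{2m_{t-1}}$. $\square$

### 5.2 A bounded number of peaks

As in the OneMax bounds of [14, 19, 20], large samples are too costly and small samples lose bits.

**Theorem 12** *Fix $k$ and $\beta$. There is an $\epsilon>0$ such that, for every set $A$ of $k$ peaks, every $y^0\in[\beta,1-\beta]^n$ and every even $S$, w.o.p. the stochastic EGA samples no optimum of $f_A$ in its first $\epsilon n\ln n$ evaluations.*

**Proof.** We first bound how quickly $V$ can fall. With $\zeta=y'-y$, we have
$$V(y')=V(y)+\langle\vec1-2y,\zeta\rangle-|\zeta|^2.$$
If the winners were plain samples, Hoeffding's inequality would give $\Pr[\langle\vec1-2y,\zeta\rangle\le-u]\le e^{-2\mu u^2/n}$ and $\mathbb Ee^{\mu|\zeta|^2}\le3^n$. Selection multiplies probabilities by at most $2^\mu$. So w.o.p. $\langle\vec1-2y,\zeta\rangle\ge-\sqrt n-n/\mu$ and $|\zeta|^2\le1+2n/\mu$.

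Put $m=\min\{\mu,\sqrt n\}$ and $t^*=\lfloor\beta m/20\rfloor$. W.o.p. each iteration lowers $V$ by at most $5n/m$, and $V_0\ge\beta n/2$. Hence w.o.p.
$$V(y^t)\ge\beta n/4\qquad(0\le t\le t^*). \tag{10}$$
A sample from such a point is optimal with probability at most $k\prod_i\max\{y_i,1-y_i\}\le ke^{-\beta n/4}$.

Let $\delta>0$ be a small constant. If $\mu\ge\delta\sqrt n\ln n$, then the first $\delta\beta n\ln n/10$ samples all come from $y^0,\dots,y^{t^*}$, and we are done. Suppose instead that $\mu<\delta\sqrt n\ln n$. W.o.p. no sample from these points is optimal. We show that w.o.p. no peak can be sampled afterwards.

Fix a peak, which we may take to be $\vec1$, and a set $B$ of $\lceil n^{1/4}\rceil$ positions. Under eqn. 10, each $f_j(X)$ is a sum of independent Bernoulli variables with variance $\Omega(n)$, so its point probabilities are $O(n^{-1/2})$. Since $k$ is fixed, the same holds for $f_A(X)$.

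For $u\in\{0,1\}^B$, let $L(u)$ be twice the probability that a sample wins its tournament when its bits in $B$ are set to $u$. This is the density of a winner's bits in $B$ relative to those of a sample. Flipping one bit changes $f_A$ by at most 1, and so changes $L$ by $O(n^{-1/2})$. As $L$ has mean 1, it is $1+o(1)$ everywhere. It follows that, given any of a winner's other bits in $B$, its bit $i\in B$ is 1 with probability at most $y_i+sy_i(1-y_i)$, where $s=O(n^{-1/2})$.

This bound is increasing in $y_i$. Generate the winners' bits in $B$ one at a time from independent uniform variables, and use the same variables to drive independent copies $z_i$ of the chain in Lemma 11. On the event in eqn. 10, we have $y_i^t\le z_i^t$ for all $i\in B$ and $t\le t^*+1$.

Each copy is 0 at time $t^*+1$ with probability at least $\exp(-O(1+\mu/\sqrt n))$. For small $\delta$ this is at least $n^{-1/8}$. So w.o.p. some $y_i^{t^*+1}$ is 0, and the peak is lost for good. A union bound over the $k$ peaks completes the proof. $\square$

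### 5.3 Too many peaks

Hillclimbing by single bit flips optimizes every $f_A$ in expected time $O(n\log n)$, since a string at distance $r$ from $A$ has at least $r$ improving neighbors. The EGA has no such guarantee, even when the peaks are far apart.

**Theorem 13** *There is an $\epsilon>0$ with the following property. Let $n^{60}\le\lambda\le e^{\epsilon n}$, and fix any even $S$. Let $A$ consist of a Poisson number, with mean $\lambda$, of independent uniform strings. With probability $1-o(1)$ over $A$ and the run, the peaks are at pairwise distance at least $n/3$, and the stochastic EGA started at $(\frac12,\dots,\frac12)$ samples no optimum in its first $N=\lfloor\lambda^{1/5}\rfloor$ evaluations.*

**Proof.** Two peaks lie closer than $n/3$ with probability at most $\lambda^2e^{-n/18}=o(1)$.

Let $p_t$ and $p_{>t}$ be the point and tail probabilities of the binomial law with parameters $n$ and $\frac12$. For any fixed string $v$ and $t\ge1$,
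$$\Pr[f_A(v)=t]=e^{-\lambda p_{>t}}(1-e^{-\lambda p_t}), \tag{11}$$
where we set $f_\emptyset=0$. Let $\theta=n/2+u$ be the least integer with $\lambda p_{>\theta}\le n$. The *ball* of $v$ is the set of strings that agree with $v$ in at least $\theta$ positions.

Hoeffding's inequality gives $0\le u\le\sqrt\epsilon\,n$. For small $\epsilon$, the entropy bound on binomial coefficients gives $p_{\theta+1}\ge e^{-2.1(u+1)^2/n}/(n+1)$. Hence $e^{-2.1u^2/n}=O(n^2/\lambda)$. If two strings agree in at most $0.55n$ positions, Hoeffding's inequality on those positions bounds the uniform measure of the intersection of their balls by
$$e^{-2u^2/(0.55n)}=O((n^2/\lambda)^{1.7}). \tag{12}$$

We compare the real run with an *ideal* run, in which each evaluation returns an independent value with the law in eqn. 11. The comparison is made transcript by transcript, as in Patarin's method [17].

Put $t^*=\lfloor\mu/20\rfloor$. Stop after $N$ evaluations or on reaching $y^{t^*+1}$, whichever comes first. In the latter case let $\mathcal C$ be the set of strings that $y^{t^*+1}$ can generate; all later samples lie in $\mathcal C$. Otherwise let $\mathcal C$ be empty. A transcript lists the samples $v_r$, their values $t_r$, and the tie-breaking coins. Call it *good* if:

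1. any two samples agree in at most $0.55n$ positions;
2. $\mathcal C$ has measure at most $e^{-\epsilon_1n}$, for a suitable absolute constant $\epsilon_1>0$;
3. every value has $t_r\ge\theta$ and $\lambda p_{t_r}\ge1/(Nn^2)$.

For small $\epsilon$, condition 3 excludes $t_r=n$.

The ideal transcript is good with probability $1-o(1)$. Given the values and coins, the $n$ positions evolve independently, as in Lemma 11 with $s=0$ and $\beta=\frac12$. Two samples from $y^t$ differ in a given position with probability $\frac12(1-1/\mu)^t$. A later sample has the average of these winners as its conditional mean, so it differs from a sample from $y^t$ with probability at least $\frac12(1-1/\mu)^{t+1}$. In all cases the probability is at least $\frac12(1-1/\mu)^{t^*}\ge0.475$, and condition 1 follows by Hoeffding's inequality. By Lemma 11, each position is fixed at time $t^*+1$ with probability $\Omega(1)$, which gives condition 2. Condition 3 fails with probability at most $Ne^{-n}+(n+1)/n^2$.

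Now fix a good transcript. Consider the strings that agree with $v_r$ in exactly $t_r$ positions, and remove those in $\mathcal C$ or in the ball of another sample. By eqn. 12, the remaining set has measure at least $p_{t_r}-\delta$, where $\delta=O(N(n^2/\lambda)^{1.7})+e^{-\epsilon_1n}$. These sets are disjoint.

Suppose that each of them contains a peak, that no peak agrees with any $v_r$ in more than $t_r$ positions, and that $\mathcal C$ contains no peak. Then $f_A(v_r)=t_r$ for all $r$. By independence of Poisson counts on disjoint sets, this event has probability at least
$$\exp(-\lambda e^{-\epsilon_1n})\prod_re^{-\lambda p_{>t_r}}\big(1-e^{-\lambda(p_{t_r}-\delta)}\big).$$
By concavity, the $r$th factor is at least $1-\delta/p_{t_r}$ times the probability in eqn. 11. For small $\epsilon$,
$$\sum_r\delta/p_{t_r}\le\delta\lambda N^2n^2=O(n^{5.4}\lambda^{-0.1})+o(1)=o(1).$$
The algorithm's own random choices contribute the same factor in both runs. So each good transcript occurs in the real run, with $\mathcal C\cap A=\emptyset$, with at least $1-o(1)$ times its ideal probability. Summing over good transcripts proves the theorem. $\square$

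## 6 Concluding remarks and open problems

From any initial point in $[\beta,1-\beta]^n$, the best running time of the stochastic EGA on $MAX_{0s1s}$ is $\Theta(n\log n)$. The upper bound extends to every arrangement of at most $n^c$ peaks at pairwise distance at least $n^{1-c}$. In this range, the $K^{O(1)}$ iterations spent choosing a peak are few compared with the $O(\sqrt n)$ allowed for climbing it.

We have not tried to optimize exponents, and the constant $c$ supplied by the proof is very small. The largest number of separated peaks for which $O(n\log n)$ evaluations always suffice lies between $n^c$ and about $n^{60}$. It would be interesting to determine its exponent. We also do not know how far the separation can be reduced, or whether Theorem 12 holds throughout the range of Theorem 7.

Lemma 2 uses both that tournaments are binary and that all peaks have the same slope. An analogue for larger tournaments [9] or for truncation selection would be the main step in extending Theorem 7 to the usual UMDA. The point-push variant of [13] is likewise not covered by our proofs.
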